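# THE NUMBER OF EDGE TRACING ITERATIONS IN MINISUM LOCATION UNDER THE *A*-DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract** The Edge Tracing Algorithm of Kon and Kushimoto solves the minisum location problem with $n$ demand points under the $A$-distance in $O(n^2)$ iterations. We fix the orientation set $A$ and ask which weights and orientations can make the algorithm slow. For weights $w_1\le\cdots\le w_n$, we prove that it makes $O(\Phi)$ iterations, where $\Phi=\sum_k kw_k/(w_1+\cdots+w_k)$. If $A$ has two orientations, or three whose two largest angular gaps are equal, it makes at most $8n$. For every other $A$, the worst case is $\Theta(\Phi)$ whenever the weights occur in equal pairs. It is $\Theta(n\log\log n)$ for Zipf weights, and $\Theta(n\min\{n,\log 2R\})$ over all weights with $w_n/w_1\le R$. If $A$ contains the axes and the diagonals, there are instances in which every initial demand point leads to $\Omega(n^2)$ iterations.

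## 1. Introduction

The minisum location problem asks for a point of the plane with the least weighted sum of distances to $n$ demand points. When travel is restricted to a set $A$ of $m$ orientations, the appropriate distance is the $A$-distance of Widmayer et al. [12].

Kon and Kushimoto [9] drew the $A$-oriented lines through the demand points and proposed The Edge Tracing Algorithm, which walks on these lines and always takes a steepest edge. They bounded the number of iterations by the number $O(n^2)$ of intersection points, and left the choice of the initial point for further research. For fixed $A$, the problem itself can be solved in linear time by the prune-and-search method of Zemel [13]. That method says nothing about the walk, for which we know of no better bound than that of [9].

The steepest edge rule has been studied mainly in linear programming. It is exponential when the dimension grows [7], whichever norm measures steepness [2]. Its worst case in dimension three is given in [8], and bounds depending on the coordinates of the vertices are given in [3]. Another descent method on arrangements is studied in [5]. Monotone paths in line arrangements can have almost quadratic length [1], and superlinear length with only four orientations [6]. Thus descent alone does not force a short walk.

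In this article, we ask how the length of the walk depends on the weights and the orientations when the positions are as bad as possible. For weights $0<w_1\le\cdots\le w_n$, we set
$$W_k=w_1+\cdots+w_k,\qquad \Phi(w)=\sum_{k=1}^n\frac{k\,w_k}{W_k}.$$
Each term compares a weight with the mean of the weights up to it, so $n\le\Phi(w)\le n(n+1)/2$. For fixed $A$, we show that the walk has length $O(\Phi(w))$, which is linear for equal weights. We determine the sets $A$ for which it is linear for all weights. For all other sets, we show that the order $\Phi(w)$ is attained under a balance condition on $w$.

Section 2 recalls the $A$-metric and the algorithm. Section 3 contains the upper bounds (Theorems 1 and 2) and the lower bounds (Theorems 3, 4 and 5). Section 4 gives a numerical example, and section 5 concludes.

## 2. The A-Metric and the Edge Tracing Algorithm

Let $A=\{\alpha_1,\dots,\alpha_m\}$, where $m\ge2$ and $0\le\alpha_1<\cdots<\alpha_m<\pi$. We extend the indices by $\alpha_{j+m}=\alpha_j+\pi$. The vectors $a_j=(\cos\alpha_j,\sin\alpha_j)$ are called *$A$-directions*, and the numbers $\theta_j=\alpha_{j+1}-\alpha_j$ are called *gaps*. We set $\theta=\min_j\theta_j$, $\nu_j=(-\sin\alpha_j,\cos\alpha_j)$ and $t_+=\max\{t,0\}$. The cone $C_j$ generated by $a_j,a_{j+1}$ is called a *sector*. Unless otherwise stated, all constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $A$.

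**Definition 1 (Exceptional Sets)** *$A$ is exceptional if $m=2$, or if $m=3$ and the two largest of $\theta_1,\theta_2,\theta_3$ are equal.*

For example, $\{0,\frac\pi3,\frac{2\pi}3\}$ is exceptional, while $\{0,\frac\pi4,\frac\pi2\}$ is not.

The $A$-distance $d_A(x,y)$ is the length of a shortest polygonal path from $x$ to $y$ with $A$-oriented segments. We set
$$b_j=\frac{a_j+a_{j+1}}{1+\cos\theta_j},\qquad \kappa_j=\tan\frac{\theta_{j-1}}2+\tan\frac{\theta_j}2 .$$

**Lemma 1 ([11], see also [9])** *The function $d_A(\cdot,y)$ is convex, and $d_A(x,y)=\langle b_j,x-y\rangle$ for $x\in y+C_j$.*

Since $b_j-b_{j-1}=\kappa_j\nu_j$, we obtain the standard representation
$$d_A(x,y)=\frac12\sum_{j=1}^m\kappa_j|\langle\nu_j,x-y\rangle|.$$
Indeed, the two sides have the same gradient jumps, are even in $x-y$, and vanish at $x=y$. For demand points $y_1,\dots,y_n$, the objective function is therefore
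$$F(x)=\sum_{i=1}^n w_i\,d_A(x,y_i)=\sum_{j=1}^mG_j(\langle\nu_j,x\rangle),\qquad G_j(t)=\frac{\kappa_j}2\sum_{i=1}^nw_i\,|t-\langle\nu_j,y_i\rangle|. \tag{2.1}$$

Let $L_{ij}$ be the line through $y_i$ with direction $a_j$. We call it a *drawn line* of *family* $j$. A point on two nonparallel drawn lines is an *intersection point*. For such a point $x$, let $D(x)$ be the set of the unit directions, with both signs, of the drawn lines through $x$. The one-sided derivative $F'(x;d)$ is called the *slope* of $d$. Finally, we set
$$P=\{x:\ \min_i\langle\nu_j,y_i\rangle\le\langle\nu_j,x\rangle\le\max_i\langle\nu_j,y_i\rangle,\ j=1,\dots,m\}.$$

**The Edge Tracing Algorithm ([9])**

Step 1. Take a demand point as $x^{(0)}$, and set $r=0$. (In [9], one of largest weight is taken.)

Step 2. Among the directions in $D(x^{(r)})$ which do not immediately leave $P$, find one of least slope, say $d_r$. If no such direction has negative slope, stop.

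Step 3. Move in the direction $d_r$ to the next intersection point $x^{(r+1)}$. Increase $r$ by one and return to Step 2.

We count the executions of Step 3, which we call *moves*. Move $r$ *leaves* a drawn line $L$ if $x^{(r)}\in L$ and $x^{(r+1)}\notin L$. Every move leaves at least one drawn line.

**Definition 2 (The Worst Case)** *$T_A(w)$ is the largest number of moves, over all positions of demand points with weights $w$, all initial demand points and all ways of breaking ties.*

## 3. The Number of Iterations

Let $p(x)$ be the point of least Euclidean norm in the subdifferential $\partial F(x)$, and let $\rho(x)=|p(x)|$. We first describe Step 2 in terms of $p(x)$.

**Lemma 2** *Let $x\in P$ be a nonoptimal intersection point, and let $d$ have the least slope in the whole of $D(x)$.*

*(i) Among the members of $D(x)$, $d$ makes the least angle with $-p(x)$, and $F'(x;d)=\langle p(x),d\rangle<0$.*

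*(ii) $p(x)$ is a subgradient of $F$ at every point of the segment from $x$ to the next intersection point in the direction $d$.*

*(iii) This segment lies in $P$.*

**Proof** We write $p=p(x)$. By (2.1), $\partial F(x)$ is a polygon whose outer unit normals are the members of $D(x)$. The vector $-p$ belongs to the normal cone at $p$, which is generated by one member or two consecutive members of $D(x)$. Hence a member $d^*$ nearest in angle to $-p$ is a generator of this cone, and $F'(x;d^*)=\langle p,d^*\rangle<0$. Now
$$F'(x;d)\ge\langle p,d\rangle\ge\langle p,d^*\rangle=F'(x;d^*),$$
and equality holds throughout by the choice of $d$. This proves (i). A next intersection point exists because $F$ is bounded below. On the segment, $F$ is affine with slope $\langle p,d\rangle$, which gives (ii).

The boundary lines of $P$ are drawn lines. So if (iii) fails, $x$ lies on a boundary line whose outer normal $\nu$ satisfies $\langle\nu,d\rangle>0$. For small $\varepsilon>0$, every sector containing some $x+\varepsilon d-y_i$ lies in the half plane $\langle\nu,\cdot\rangle\ge0$, and its vector $b_j$ satisfies $\langle\nu,b_j\rangle>0$. By (ii), $\langle\nu,p\rangle>0$. Thus $-p$ and $d$ point to opposite sides of the boundary line, and one of the two directions of this line is nearer to $-p$ than $d$ is. This contradicts (i). □

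Therefore the restriction to $P$ has no effect, and the algorithm stops exactly when it reaches an optimal point.

For nonoptimal $x^{(r)}$, we write $p_r=p(x^{(r)})$ and $\rho_r=|p_r|$. By Lemma 2(ii), $p_r\in\partial F(x^{(r+1)})$. Hence, for consecutive nonoptimal points,
$$\rho_{r+1}\le\rho_r,\qquad \langle p_r,p_{r+1}\rangle\ge\rho_{r+1}^2>0.$$
The first inequality is the analogue of a known property of convex gradient flows [4]. By the second, we can choose arguments $\tau_r$ of $-p_r$ with $|\tau_{r+1}-\tau_r|<\pi/2$.

The next lemma says that $p_r$ cannot turn without shrinking. Let $\psi(\tau)$ be the distance from $\tau$ to the nearest $\alpha_j$, $j\in\mathbf Z$.

**Lemma 3** *If $x^{(r+1)}$ is not optimal, then*
$$\ln\frac{\rho_r}{\rho_{r+1}}\ge\left|\int_{\tau_r}^{\tau_{r+1}}\psi(\tau)\,d\tau\right|.$$

**Proof** Let $x=x^{(r+1)}$. The polygon
$$\partial F(x)=\{g:\langle g,d\rangle\le F'(x;d)\text{ for all }d\in D(x)\}$$
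contains $p_r$ and $p_{r+1}$. So for $\tau$ between $\tau_r$ and $\tau_{r+1}$, there is a least $\eta(\tau)>0$ with $-\eta(\tau)(\cos\tau,\sin\tau)\in\partial F(x)$. It is given by
$$\eta(\tau)=\max\left\{\frac{|F'(x;d)|}{\cos(\tau-\arg d)}:\ d\in D(x),\ F'(x;d)<0\right\},$$
where all the cosines are positive. Thus $\ln\eta$ is convex. It is least at $\tau_{r+1}$, so it is monotone on the interval. Except at finitely many points, we have $|(\ln\eta)'|=|\tan(\tau-\arg d)|\ge\psi(\tau)$ for the maximizing $d$. We integrate, and use $\eta(\tau_{r+1})=\rho_{r+1}$ and $\eta(\tau_r)\le\rho_r$. □

**Lemma 4** *If moves $r<t$ leave the same drawn line, then $\rho_t\le e^{-\theta^2/256}\rho_r$.*

**Proof** Let $L$ be the line. The walk returns to $L$, so for some $s$ with $r<s<t$, the directions $d_r$ and $d_s$ point strictly to opposite sides of $L$. Let $\gamma(d)$ be the angle between $d$ and $-p_r$, and let $\gamma_0=\gamma(d_r)$. By Lemma 2(i), both directions of $L$ have $\gamma\ge\gamma_0$. Hence $-p_r$ points to the same side of $L$ as $d_r$. A shortest arc from $-p_r$ to $d_s$ then passes through a direction of $L$, so $\gamma(d_s)\ge\gamma_0+\theta$.

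Suppose that $|\tau_i-\tau_r|<\theta/4$ for $r<i\le s$. Since $d_{i-1}\in D(x^{(i)})$, Lemma 2(i) gives
$$\gamma(d_i)<\gamma(d_{i-1})+\theta/2.$$
The sequence $\gamma(d_i)$ therefore takes a value in $(\gamma_0,\gamma_0+\theta/2)$ and a value in $[\gamma_0+\theta/2,\gamma_0+\theta)$. Together with $d_r$, we obtain three distinct $A$-directions with $\gamma\in[\gamma_0,\gamma_0+\theta)$. Two of them lie in the same closed half plane bounded by $\mathbf Rp_r$, so they make an angle less than $\theta$. This is impossible.

Hence the intervals between consecutive members of $\tau_r,\dots,\tau_s$ cover an interval of length $\theta/4$. It has a subinterval of length $\theta/8$ with no zero of $\psi$ in its interior. The integral of $\psi$ over this subinterval is at least $(\theta/8)^2/4$. Lemma 3 completes the proof. □

**Theorem 1** *For every $A$ and all weights $w$, $T_A(w)=O(\Phi(w))$.*

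**Proof** Let $x^*$ be optimal. There are $s_j^*\in\partial G_j(\langle\nu_j,x^*\rangle)$ with $\sum_js_j^*\nu_j=0$. We replace $G_j(t)$ by $G_j(t)-s_j^*t$. This does not change $F$, and now $x^*$ minimizes every term of (2.1). We set
$$\delta_j(x)=\kappa_j^{-1}\operatorname{dist}\bigl(0,\partial G_j(\langle\nu_j,x\rangle)\bigr),\qquad\delta(x)=\max_j\delta_j(x).$$

Let $x\ne x^*$. The subgradients of $F$ at $x$ are the sums $\sum_js_j\nu_j$ with $s_j\in\partial G_j(\langle\nu_j,x\rangle)$, and we have $\langle s_j\nu_j,x-x^*\rangle\ge0$. The nonzero summands thus lie in a closed half plane, and any two make an angle at most $\pi-\theta$. Hence they lie in a cone of angle at most $\pi-\theta$. Projecting onto its bisector, we get $|\sum_js_j\nu_j|\ge\sin(\theta/2)\sum_j|s_j|$. Therefore
$$\sin(\theta/2)\,(\min_j\kappa_j)\,\delta(x)\le\rho(x)\le\Bigl(\sum_j\kappa_j\Bigr)\delta(x). \tag{3.1}$$
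Moreover, (2.1) gives
$$\delta_j(x)=\varphi+\sum\{w_i:\ L_{ij}\text{ strictly separates }x\text{ from }x^*\}. \tag{3.2}$$
Here $\varphi$ is either $0$ or the absolute value of a one-sided derivative of $G_j/\kappa_j$ at $\langle\nu_j,x^*\rangle$. As $x$ and $j$ vary, $\varphi$ takes at most $2m$ positive values.

For an integer $q$, let *class $q$* consist of the moves $r$ with $2^q\le\delta(x^{(r)})<2^{q+1}$. Let $k_q$ be the number of indices $k$ with $W_k<2^{q+2}$. For a move of class $q$, each sum in (3.2) has at most $k_q$ terms. So all lines left by the moves of this class belong to a set of at most $m(2k_q+3)$ drawn lines. By (3.1) and Lemma 4, each line is left $O(1)$ times within one class. Hence class $q$ has $O(k_q+1)$ moves.

For each nonempty class, we choose one of its moves and apply (3.2) with $\delta_j=\delta$. There are two cases.

Case 1. Suppose $\varphi\ge\delta/2$. Then $\varphi\in[2^{q-1},2^{q+1})$. There are at most $4m$ such classes, and they contain $O(n)$ moves in total.

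Case 2. Otherwise, the sum $s$ in (3.2) belongs to $[2^{q-1},2^{q+1})$. Let $h$ be the least index with $W_h\ge s$, and put $W_0=0$. Since $s>W_{h-1}$, the sum includes a weight of index at least $h$. Thus
$$s\ge\max\{W_{h-1},w_h\}\ge W_h/2.$$
It follows that $k_q\ge h\ge1$ and $W_{k_q}\in[2^{q-1},2^{q+2})$.

The indices $k\le k_q$ with $W_k>W_{k_q}/2$ have total weight at least $W_{k_q}/2$. They satisfy $k/W_k\ge k_q/W_{k_q}$, because the weights are sorted. So their terms in $\Phi(w)$ add up to at least $k_q/2$. They also satisfy $2^{q-2}<W_k<2^{q+2}$, so each index is used for at most four values of $q$. Hence the sum of $k_q$ over these classes is at most $8\Phi(w)$.

Since $\Phi(w)\ge n$, the theorem follows. □

For exceptional sets, the weights do not matter. The monotonicity used at the start of Case 2 below is of the kind familiar from steepest descent for M-convex functions (see [10]). In our setting, one of the three orientations may be unavailable at an intersection point.

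**Theorem 2** *If $A$ is exceptional, then $T_A(w)\le8n$ for all weights $w$.*

**Proof** Case 1. Let $m=2$. Each move changes only one of the two coordinates $\langle\nu_j,x\rangle$ and decreases the corresponding convex function $G_j$. Both coordinates are therefore monotone, and there are at most $2(n-1)$ moves.

Case 2. Let $m=3$. For $\{i,j,k\}=\{1,2,3\}$, we set $\sigma_j=|\det(a_i,a_k)|$. The gaps are the angles of a triangle whose sides are proportional to the $\sigma_j$. So we may relabel the families so that $\sigma_1=\sigma_2\ge\sigma_3$.

Let $z_1=\det(a_2,a_3)\det(a_1,x)$, and define $z_2,z_3$ cyclically. Then $z_1+z_2+z_3=0$ and $F=\sum_jg_j(z_j)$, where $g_j$ is convex and its breakpoints correspond to the lines of family $j$. Let $t_j^-\le t_j^+$ be the one-sided derivatives of $g_j$ at the current point.

A move along a line of family $j$ is said to be of *type $j$*. If it raises $z_i$ and lowers $z_k$, its slope is
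$$-\sigma_1\sigma_2\sigma_3\,\frac{t_k^--t_i^+}{\sigma_j}<0. \tag{3.3}$$
After this move, the new $t_i^-$ is the old $t_i^+$, and the new $t_k^+$ is the old $t_k^-$. Hence $\max_lt_l^-$ never increases and $\min_lt_l^+$ never decreases.

(a) Suppose that a move of type $j\in\{1,2\}$ leaves a line of family $i$ and lowers $z_i$. The direction of this line which lowers $z_j$ and raises $z_k$ is also available. Hence
$$\frac{t_i^--t_k^+}{\sigma_j}\ge\frac{t_j^--t_k^+}{\sigma_i}.$$
Since $\sigma_i\le\sigma_j$ and $t_i^->t_k^+\ge t_k^-$, we get $t_i^-=\max_lt_l^-$. A move returning to this line for the first time would raise $z_i$ while $t_i^+$ equals this maximum. By (3.3) and the monotonicity of the maximum, that is impossible.

Symmetrically, if the move raises $z_i$, then $t_i^+=\min_lt_l^+$ and the line is never met again. Hence there are at most $3n$ moves of types 1 and 2.

(b) We claim that $t_1^->t_2^+$ cannot hold after a move unless it held before. Only a move which raises $z_1$ or lowers $z_2$ could create this inequality. After such a move of type 3, we have $t_1^-<t_2^+$ by (3.3).

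A move of type 2 which raises $z_1$ keeps $t_2^+$ and replaces $t_1^-$ by $t_1^+$. If it does not start on a line of family 1, then $t_1^+=t_1^-$. If it does, then $t_1^+\le t_2^+$ by (a). A move of type 1 which lowers $z_2$ is treated symmetrically. This proves the claim, and the same claim holds for $t_2^->t_1^+$.

These two inequalities are incompatible, and each direction of type 3 requires one of them. Thus all moves of type 3 have the same direction. Each of them leaves a line of family 1 or 2. Between two such departures from the same line, the walk must return to it by a move of type 1 or 2. One move of type 1 or 2 returns to at most one line of these two families. So there are at most $2n+3n$ moves of type 3, and at most $8n$ moves in all. □

We turn to lower bounds. The next lemma lets us prescribe $F$ on a bounded set, one line at a time.

**Lemma 5** *Let $U$ be a compact convex set, let $w,w'>0$, and let $L=\{x:\langle\nu,x\rangle=c\}$ with $\nu=\pm\nu_j$. There are points $y\in L$ and $y'$, arbitrarily far from $U$, such that no $A$-oriented line through $y$ or $y'$ other than $L$ meets $U$, and*
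$$w\,d_A(x,y)+w'd_A(x,y')=\kappa_jw\,(\langle\nu,x\rangle-c)_++(w-w')\langle b,x\rangle+\text{const}\qquad(x\in U),$$
*where $b$ is one of the vectors $b_k$.*

**Proof** We take $y\in L$ so far in the direction $-a_j$ that $U-y\subset\operatorname{int}(C_{j-1}\cup C_j)$. Let $C$ be the one of these two sectors on which $\langle\nu,\cdot\rangle\le0$, and let $b$ be its vector in Lemma 1. On $U$,
$$d_A(x,y)=\langle b,x-y\rangle+\kappa_j(\langle\nu,x\rangle-c)_+.$$
We take $y'$ so far in an interior direction of $C$ that $y'-U\subset\operatorname{int}C$. Then $d_A(x,y')=\langle b,y'-x\rangle$ on $U$. □

When the weights are paired from the largest downward, the total imbalance is
$$\Delta(w)=w_n-w_{n-1}+w_{n-2}-\cdots\pm w_1\in[0,w_n].$$
We set
$$\Phi^*(w)=\sum_{k:\ W_k\ge\Delta(w)}\frac{k\,w_k}{W_k}.$$
Note that $\Phi^*=\Phi$ if $\Delta(w)\le w_1$, and in particular if the weights occur in equal pairs.

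**Theorem 3** *If $A$ is not exceptional, there is $c>0$ with the following property. For all weights $w$, the demand points can be placed so that the algorithm, started at the point $y_n$ of largest weight, makes at least $c\,\Phi^*(w)-6n$ moves, however ties are broken.*

**Proof** We force the walk down a staircase which repeatedly crosses a bundle of light parallel lines.

(i) *The directions.* There is $j$ such that
$$2\theta_{j-1}+\theta_j<\pi,\qquad\theta_{j-1}+2\theta_j<\pi.$$
For $m=3$, we take the two smaller gaps. For $m\ge4$, we take two consecutive gaps with sum at most $2\pi/m$. We put $u=a_{j-1}$, $e=a_j$, $v=a_{j+1}$, and use the coordinates
$$X(x)=\frac{\det(x,v)}{\det(e,v)},\qquad Y(x)=\frac{\det(u,x)}{\det(u,e)}.$$
Since $\sin(\theta_{j-1}+\theta_j)$ exceeds both $\sin\theta_{j-1}$ and $\sin\theta_j$, we have
$$X(e)=Y(e)=1,\qquad X(v)=Y(u)=0,\qquad X(u)>1,\qquad Y(v)>1. \tag{3.4}$$
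The only $A$-directions with $X\le0$ and $Y\le0$ are $-u,-e,-v$.

(ii) *The weights.* We may assume $n\ge6$, since otherwise the bound is negative for $c\le1$. Write $n-2=4N+r_0$ with $0\le r_0\le3$. For $1\le i\le N$, *block $i$* consists of the indices $r_0+4i-3,\dots,r_0+4i$. It is divided into a lower pair and an upper pair. We set $\omega_i=w_{r_0+4i}$ and $V_i=\omega_1+\cdots+\omega_i$, with $V_0=0$.

Let $M\ge2$ be a constant to be fixed in (iv). Let $i_0$ be the least $i\ge1$ with $V_i\ge\Delta(w)/7$. Let $i_h$ be the least $i$ with $V_i\ge MV_{i_{h-1}}$, as long as it exists, say for $1\le h\le H'$. Let $H$ be the largest even integer not exceeding $H'$.

An index $k$ of block $i$ satisfies
$$k\le7i,\qquad W_k\le7V_i,\qquad \frac{w_k}{W_k}\le\frac{w_k}{V_{i-1}+w_k}\le\frac{\omega_i}{V_i}.$$
At most five indices belong to no block. Hence $\Phi^*\le5n$ if $i_0$ does not exist, and there is nothing to prove. Otherwise
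$$\Phi^*\le5n+28\sum_{i\ge i_0}\frac{i\,\omega_i}{V_i}.$$
The sum of $\omega_i/V_i$ over the indices with $V_{i_h}\le V_i<MV_{i_h}$ is at most $M$. Therefore
$$\Phi^*\le5n+28M(i_1+\cdots+i_{H'}+n)\le28M\Bigl(6n+\sum_{h=0}^{H-3}i_h\Bigr).$$
With $c=1/(28M)$, it suffices to force $\sum_{h=0}^{H-3}i_h$ moves, and we may assume $H\ge4$.

(iii) *The demand points.* Let $f_h=X$ for odd $h$ and $f_h=Y$ for even $h$. We set $\xi_2=0$. For $2\le h\le H$, we set $\xi_{h+1}=\xi_h+i_{h-2}+\frac12$ and define a point $Q_h$ by $f_h=\xi_h$, $f_{h+1}=\xi_{h+1}$. Then
$$(X-Y)(Q_h)=(-1)^h\bigl(i_{h-2}+\tfrac12\bigr). \tag{3.5}$$
The *staircase* is the polygonal path $Q_H,Q_{H-1},\dots,Q_2$. Let $U$ be a disc containing it in its interior. Let $C$ be the sector generated by $-u,-e$, and let $b$ be its vector in Lemma 1. The staircase lies in
$$Q_H+C=\{Y\le\xi_H,\ X-Y\le i_{H-2}+\tfrac12\}.$$

We put $y_n=Q_H$ and choose $y_{n-1}$ with $y_{n-1}-U\subset\operatorname{int}C$. On $U$, these two points contribute $E(x)+(w_n-w_{n-1})\langle b,x\rangle$ plus a constant, where
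$$E(x)=w_n\bigl(d_A(x,y_n)-\langle b,x-y_n\rangle\bigr).$$
By Lemma 1, $E$ is nonnegative and vanishes on the staircase.

The other points are placed at distinct positions by Lemma 5, with the larger weight of each pair as $w$.

- For $2\le h\le H$ and $i_{h-1}<i\le i_h$, the upper pair of block $i$ produces a multiple of $(f_h-\xi_h)_+$.
- For $1\le i\le N$, the lower pair of block $i$ produces a multiple of $(X-Y-i)_+$.
- Each remaining pair of consecutive weights uses a line which has $U$ strictly on its negative side.
- If $n$ is odd, $y_1$ is placed so that $y_1-U$ lies in the interior of a sector.

On $U$, we obtain
$$F=\sum_{h=2}^HB_h(f_h-\xi_h)_++\sum_{i=1}^N\beta_i(X-Y-i)_++E+\lambda. \tag{3.6}$$
Here $B_h=\Theta(V_{i_h}-V_{i_{h-1}})$ and $0<\beta_i=O(\omega_i)$. The function $\lambda$ is affine, and its gradient has norm $O(\Delta(w))=O(V_{i_0})$. None of these constants depends on $M$.

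(iv) *The walk.* Let $2\le h\le H-1$. The segment $[Q_{h+1},Q_h]$ lies on the drawn line $f_{h+1}=\xi_{h+1}$, and its ends are intersection points. Let $x\ne Q_h$ be an intersection point on it. We treat odd $h$, for which the segment has direction $-u$. The even case follows by exchanging $X,u$ with $Y,v$ in the estimates below.

In (3.6), the function $E$ and the terms with coefficients $B_g$ $(g\ge h+2)$ or $\beta_i$ $(i>i_{h-1})$ are nonnegative and vanish on the segment. Their slopes at $x$ are therefore nonnegative, and are zero for $-u$.

The function $\lambda$ and the terms with coefficients $B_g$ $(g<h)$ or $\beta_i$ $(i\le i_{h-1})$ have total Lipschitz constant $O(V_{i_{h-1}})$. Given $\varepsilon>0$, we can choose $M$, depending only on $A$ and $\varepsilon$, so that this Lipschitz constant is at most $\varepsilon B_h$ and also $B_h\le\varepsilon B_{h+1}$. Then, for every $A$-direction $d$,
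$$F'(x;-u)\le(-X(u)+\varepsilon)B_h,\qquad F'(x;d)\ge\bigl(X(d)+\varepsilon^{-1}Y(d)_+-\varepsilon\bigr)B_h.$$

We fix $\varepsilon$ so small that $2\varepsilon<X(u)-1$, that $X(d)+Y(d)/\varepsilon\ge0$ for all $A$-directions with $Y(d)>0$, and that the corresponding conditions for even $h$ hold. If $d\ne-u$ and $Y(d)\le0$, then $d=-e$ or $X(d)\ge0$. Thus every $d\ne-u$ has slope at least $(-1-\varepsilon)B_h$. So $-u$ is the unique steepest direction, and its slope is negative.

The algorithm therefore follows the whole staircase. By (3.5), the segment $[Q_{h+1},Q_h]$ crosses the drawn lines $X-Y=i$ for $1\le i\le i_{h-2}$. Summing over $h$ gives the required number of moves. □

**Corollary** *Let $A$ be nonexceptional and $n\ge3$.*

*(i) If $\Delta(w)\le w_1$, then $T_A(w)=\Theta(\Phi(w))$.*

*(ii) For $R\ge1$, the maximum of $T_A(w)$ over all $w$ with $w_n/w_1\le R$ is $\Theta(n\min\{n,\log2R\})$.*

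*(iii) For the Zipf weights $\frac1n,\frac1{n-1},\dots,1$, we have $T_A(w)=\Theta(n\log\log n)$.*

**Proof** We place $y_1,\dots,y_n$ in this order on an $A$-oriented line and start at $y_1$. The walk passes every $y_k$ with $k<n/2$, so $T_A(w)\ge n/4$. Together with Theorem 3, this gives $T_A(w)=\Omega(n+\Phi^*(w))$ for all $w$. By Theorem 1, (i) follows.

For (ii), let $\mu_k=W_k/k$. For $k\ge2$,
$$\frac{kw_k}{W_k}=1+(k-1)\Bigl(1-\frac{\mu_{k-1}}{\mu_k}\Bigr)\le1+n\ln\frac{\mu_k}{\mu_{k-1}}.$$
Thus $\Phi\le n(1+\ln R)$, and also $\Phi\le n^2$. Conversely, let $q=\min\{2,R^{1/n}\}$ and $w_k=q^{-\lfloor(n-k)/2\rfloor}$. Then $w_n/w_1\le R$, $\Delta(w)\le w_1$ and
$$w_k/W_k\ge(1-1/q)/2\ge(\ln q)/4.$$
So $\Phi\ge\max\{n,\,n^2(\ln q)/8\}$, and (i) applies.

For (iii), we put $l=n+1-k$, so that $\ln(n/l)\le W_k\le1+\ln(n/l)$. The terms of $\Phi$ with $l>n/3$ are at most $3$ each. If $l\le n/3$, then $W_k>1\ge\Delta(w)$ and the term is $\Theta\bigl(n/(l\ln(n/l))\bigr)$. Hence both $\Phi$ and $n+\Phi^*$ are $\Theta(n\log\log n)$. □

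Part (i) is false without some condition on $w$. If $w_n\ge2W_{n-1}$, then $F(x)-F(y_n)\ge\frac12w_n|x-y_n|$, so $\rho(x)=\Theta(w_n)$ for all $x\ne y_n$. Lemma 4 then gives $T_A(w)=O(n)$. This applies to $w_k=3^k$, for which $\Phi\ge n^2/3$.

In [9], the slopes are recomputed in $O(n)$ time per iteration. By (ii), the resulting bound $O(n^3)$ is attained for nonexceptional $A$. If we store the partial sums of the weights along each sorted family of lines, then (2.1) gives each slope in $O(1)$ time. The same walk then takes $O(n\log n+\Phi(w))$ arithmetic operations and comparisons. This is $O(n\log n)$ when $w_n/w_1$ is bounded by a fixed power of $n$.

We next consider two possible remedies for the quadratic case. The first is to measure steepness in another norm, as is considered for linear programming in [2].

**Theorem 4** *Let $m\ge4$, and let $\|\cdot\|$ be any norm. If Step 2 minimizes $F'(x;d)/\|d\|$ instead of $F'(x;d)$, then Theorem 3 still holds, with $c$ depending also on the norm.*

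**Proof** We replace each $A$-direction $a_j$ by $\tilde a_j=a_j/\|a_j\|$ and write $[i,j]=\det(\tilde a_i,\tilde a_j)$. Let $k$ minimize $[k,k+1]$. Since $m\ge4$, we have $[k-1,k+2]>0$. The identity
$$[k-1,k+1]\,[k,k+2]=[k-1,k]\,[k+1,k+2]+[k,k+1]\,[k-1,k+2]$$
shows that $[k-1,k+1]>[k-1,k]$ or $[k,k+2]>[k+1,k+2]$. Accordingly, we take $j=k$ or $j=k+1$. By the choice of $k$, (3.4) holds for $u=\tilde a_{j-1}$, $e=\tilde a_j$, $v=\tilde a_{j+1}$. Parts (ii)–(iv) of the proof of Theorem 3 now apply to the rescaled directions.

Lemma 2(iii) is not available for this rule, so we check that the staircase lies in $P$. Each of its points $x$ satisfies $x-y_n\in C$ and $y_{n-1}-x\in C$. No function $\langle\nu_l,\cdot\rangle$ changes sign on the sector $C$. Hence $\langle\nu_l,x\rangle$ lies between $\langle\nu_l,y_n\rangle$ and $\langle\nu_l,y_{n-1}\rangle$ for every $l$. □

The second remedy, suggested in [9], is a better initial point. For the orientations of the numerical example in [9], no choice among the demand points helps in the worst case.

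**Theorem 5** *Let $A\supset\{0,\frac\pi4,\frac\pi2,\frac{3\pi}4\}$. For every even $K\ge4$, there is an instance with $n=12K+8$ in which the algorithm makes at least $2K(K-2)$ moves from every initial demand point.*

**Proof** Let $X,Y$ be the Cartesian coordinates. For $1\le h\le K$, we set $\xi_h=h$, with $f_h=X$ for odd $h$ and $f_h=Y$ for even $h$. We also set
$$f_{K+1}=X-Y,\quad \xi_{K+1}=12K,\qquad f_{K+2}=X+Y,\quad \xi_{K+2}=4K,$$
and
$$\Gamma=K\sum_{h=1}^{K+2}100^h(|f_h|-\xi_h)_++\sum_{i=1}^K\Bigl[\bigl(|X-Y|-\tfrac i{K+1}\bigr)_++\bigl(|X+Y|-\tfrac i{K+1}\bigr)_+\Bigr].$$
Let $U=[-20K,20K]^2$. By Lemma 5, each of the $3K+2$ terms is produced on $U$ by two pairs of equally weighted points outside $U$. Then $F-\Gamma$ is constant on $U$, and only the lines of $\Gamma$ meet $U$. All crossings of these lines lie in $U$. By convexity, the optimal set is the square $|X\pm Y|\le1/(K+1)$.

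We use the following observation.

(∗) Let $x\in U$ be an intersection point, and let $h$ be the largest index with $|f_h(x)|>\xi_h$. Let $d$ be the unit direction in which $|f_h|$ decreases fastest. If $d\in D(x)$ and a small displacement along $d$ preserves $|f_g|\le\xi_g$ for all $g>h$, then the algorithm chooses $d$.

Indeed, every other member of $D(x)$ makes an angle at least $\pi/4$ with $d$. So term $h$ favors $d$ by at least $(1-1/\sqrt2)100^hK$. The terms with $g>h$ have slope zero for $d$ and nonnegative slope for the other directions. All remaining terms have total Lipschitz constant at most $3\cdot100^{h-1}K$. Since $100(1-1/\sqrt2)>6$, (∗) follows.

Let $\Pi$ be the rectangle $|X-Y|\le12K$, $|X+Y|\le4K$. We claim that the walk reaches a point of $\Pi$ with $|X|,|Y|>K$. It starts outside $U$, so its first intersection point in $U$ is an extreme crossing on some line $L$ of $\Gamma$.

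Case 1. $L$ is horizontal or vertical. The crossing has $|X-Y|=12K$ and $|X+Y|\ge10K$. By (∗), the walk turns onto the line $|X-Y|=12K$ and follows it to a corner of $\Pi$, where $|X|,|Y|\ge4K$.

Case 2. $X-Y$ is constant on $L$. The crossing has $|X+Y|\ge4K$, and by (∗) the walk follows $L$ until $|X+Y|=4K$. It is then at a corner of $\Pi$, or at a point of $\Pi$ with $|X|,|Y|>2K-1$.

Case 3. $X+Y$ is constant on $L$. The crossing has $|X-Y|=12K$. It is a corner of $\Pi$, or a point of $\Pi$ with $|X|,|Y|>6K-1$.

This proves the claim. From then on the walk stays in $\Pi$, because a direction leaving $\Pi$ has slope at least $100^{K+1}K-3\cdot100^KK>0$. To reach the optimal set, it must arrive at a first point with $|X|=K-1$ or $|Y|=K$. Since $\Pi$ is convex and contains $[-K,K]^2$, (∗) then leads it, within the same quadrant, through the points
$$(|X|,|Y|)=(K-1,K),\ (K-1,K-2),\ (K-3,K-2),\ \dots,\ (1,2).$$
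On each of these $K-2$ segments, $|X|-|Y|$ runs between $-1$ and $1$. So each segment crosses $2K$ diagonal drawn lines. □

## 4. Numerical Example

We illustrate the staircase of Theorem 3 for $A=\{0,\frac\pi4,\frac\pi2,\frac{3\pi}4\}$, where every $\kappa_j$ equals $\kappa=2(\sqrt2-1)$. We take ten demand points in five pairs. The last column gives the contribution of each pair to $F/\kappa$ on $[0,6]^2$, up to a constant.

| Demand points | Weight of each | Contribution |
|---|---|---|
| $(-100,-100)$, $(50,100)$ | 1 | $(X-Y)_+/\sqrt2$ |
| $(1,-100)$, $(-50,100)$ | 1 | $(X-1)_+$ |
| $(-100,2)$, $(100,-50)$ | 6 | $6(Y-2)_+$ |
| $(3,-100)$, $(-40,100)$ | 14 | $14(X-3)_+$ |
| $(5,4)$, $(-100,-50)$ | 20 | nonnegative, and zero if $Y\le4$ and $X-Y\le1$ |

Starting from $x^{(0)}=(5,4)$, the algorithm proceeds as follows.

| $r$ | $x^{(r)}$ | $d_r$ | Least slope of $F/\kappa$ | Second least slope |
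|---|---|---|---|---|
| 0 | $(5,4)$ | $(-1,0)$ | $-15.71$ | $-14.85$ |
| 1 | $(4,4)$ | $(-1,0)$ | $-15$ | $-14.85$ |
| 2 | $(3,4)$ | $(0,-1)$ | $-6$ | $-1$ |
| 3 | $(3,3)$ | $(0,-1)$ | $-5.29$ | $-4.95$ |
| 4 | $(3,2)$ | $(-1,0)$ | $-1.71$ | $-0.71$ |
| 5 | $(2,2)$ | $(-1,0)$ | $-1$ | $-0.71$ |

It stops at the optimal point $x^{(6)}=(1,2)$. The line $X=Y$ leads directly to the optimal point $(1,1)$, but the walk crosses it three times and never follows it.

## 5. Conclusion

For a fixed orientation set, The Edge Tracing Algorithm makes $O(\Phi(w))$ iterations, wherever the demand points lie (Theorem 1). The reason is that the least subgradient shrinks by a fixed factor between two departures from the same line. The number of iterations is linear for all weights if and only if $A$ is exceptional (Theorems 2 and 3). For the other sets, the order $\Phi(w)$ is attained when $\Delta(w)\le w_1$, and quadratic behavior requires an exponentially large ratio of weights. It cannot be avoided by changing the norm when $m\ge4$ (Theorem 4), or by changing the initial demand point when $A$ contains the axes and the diagonals (Theorem 5).

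For nonexceptional $A$ and arbitrary weights, our bounds are $\Omega(n+\Phi^*(w))$ and $O(\Phi(w))$. We have not determined the exact order when these differ, nor the best dependence of the constants on $A$.
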